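\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\LP}{\mathcal{L}}

\begin{document}

\title{Palm measures and universality of the Hua--Pickrell processes: a necessary and sufficient local condition for $\beta$-ensembles with a fixed compactly supported weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $N$ particles on the line with logarithmic repulsion, at any inverse temperature $\beta>0$, with a compactly supported reference measure $\mu$ independent of~$N$. We prove that the characteristic polynomial, suitably rescaled at a point, converges in law to the random entire function of a Hua--Pickrell or hard edge process if and only if the blow-ups of $\mu$ at that point converge to the corresponding power weight. No condition is imposed on $\mu$ away from the point. In particular, the $\mathrm{Sine}_\beta$ process is the local limit, on a scale determined by $\mu$, at almost every point where the absolutely continuous part of $\mu$ has positive density. The hierarchy of Palm measures at the point converges on the same scale. The main step is to deduce from the form of the Palm measures that every limit of characteristic polynomials satisfies a lower bound of Krein type.
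\end{abstract}

\section{Introduction}

The determinantal processes with the confluent hypergeometric kernel, also called the Hua--Pickrell processes, were found by Borodin and Olshanski \cite{BO}. They depend on a complex parameter $s$. Bufetov \cite{Buf} proved that they form a hierarchy in which the shift $s\to s+1$ is the passage to a Palm measure. He approximates the processes by one explicit family of orthogonal polynomial ensembles and checks that Palm measures survive the scaling limit.

Palm measures of finite ensembles have the same simple form for every weight and every inverse temperature $\beta$. One may therefore ask which weights lead to the Hua--Pickrell hierarchy in the limit. We answer this question for all $\beta>0$ and all compactly supported weights that do not depend on the number of particles. At the level of characteristic polynomials, convergence holds exactly when the blow-ups of the weight at the given point converge weakly to $|x|^{2\re s}e^{\pi\im s\cdot\sgn x}dx$. The weight need not have a density. The case $s=0$ is bulk universality, and the hard edge is treated at the same time.

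For $\beta=2$ the question concerns Christoffel--Darboux kernels. Lubinsky \cite{Lub} proved bulk universality for regular measures with a locally continuous positive density. Eichinger, Luki\'c and Simanek \cite{ELS} found a purely local sufficient condition, and Eichinger, Luki\'c and Woracek \cite{ELW} found necessary and sufficient conditions, which cover Fisher--Hartwig singularities and the hard edge. Theorem~\ref{thm:main} is modelled on their statement. Their proofs use canonical systems and the theory of de Branges, which are tied to $\beta=2$. For general $\beta$, the universality theorems known to us require a smooth external field; see \cite{BEY,Shch,BFG} for the bulk and \cite{RW} for the hard edge. Those papers treat varying weights $e^{-NV}$, and our results do not contain theirs.

The proof has two parts. First, a comparison of Palm measures at two points bounds from below the derivative of the characteristic polynomial $F$ at all its zeros. The partial fraction expansion of $1/F$, used as in Krein's theorem on entire functions \cite{Levin}, then determines the behaviour at infinity of every limit of $F$. This replaces the local law, which is not available for a general weight. Second, each limit is a Gibbs measure for a power weight, and we classify the Gibbs measures with this behaviour at infinity by a loop equation and a maximum principle.

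The second part uses several known ideas. The Gibbs property of $\mathrm{Sine}_\beta$ was proved in \cite{DHLM}. The Hua--Pickrell processes are characterized by loop equations in \cite{Loop}, through differential equations for expectations of products of ratios of an entire function. Equations of this kind for Selberg integrals appear in \cite{Kaneko}. The bounded observables that we use appear in \cite{AN,AL}, and testing a loop equation against itself is the method of \cite{BMP}. We prove in full the form of the characterization that is needed here.

\section{Statement of the main result}

\subsection{Ensembles and characteristic polynomials}

Fix $\beta=2\theta>0$. For a measure $\mu$ on $\R$, the ensemble $\PP_N^\mu$ is the probability measure
\begin{equation*}
Z^{-1}\prod_{1\le j<k\le N}|x_j-x_k|^\beta\prod_{j=1}^N d\mu(x_j).
\end{equation*}
It is defined when $0<Z<\infty$. Its reduced Palm measure at $p\in\R$ is $\PP_{N-1}^{|x-p|^\beta\mu}$, and its reduced Palm measure at $\infty$ is $\PP_{N-1}^\mu$; compare \cite{Buf}.

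We normalize the characteristic polynomial of a configuration at the point $i$:
\begin{equation*}
F(z)=\prod_j\frac{z-x_j}{i-x_j}.
\end{equation*}
Let $\LP$ be the closure of the set of these polynomials in the space of entire functions, with the topology of locally uniform convergence. Functions in $\LP$ have only real zeros, and convergence in $\LP$ implies vague convergence of the configurations of zeros. For $F\in\LP$ and $y>0$ put
\begin{equation*}
m=F'/F,\qquad S_y=-y\im m(iy),\qquad S=S_1.
\end{equation*}
For a polynomial, $S_y=\sum_j y^2/(y^2+x_j^2)$.

\subsection{The Hua--Pickrell and hard edge processes}

A measure is called \emph{homogeneous} if it has the form
\begin{equation*}
d\nu=|x|^{2a}\bigl(\sigma_+\mathbf 1_{x>0}+\sigma_-\mathbf 1_{x<0}\bigr)dx,
\qquad a>-\tfrac12,\quad \sigma_\pm\ge0,\quad \sigma_++\sigma_->0.
\end{equation*}
Fix $a$. For $c\ge0$ and $\kappa\in\R$, not both zero, define the weights
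\begin{equation}\label{eq:model}
\frac{d\mu_N^{c,\kappa}}{dx}=
\begin{cases}
|x|^{2a}\Bigl(1+\dfrac{c^2x^2}{N^2}\Bigr)^{-a-1-\theta(N-1)}
\exp\Bigl(\dfrac{2\kappa}{c}\arctan\dfrac{N}{cx}\Bigr),& c>0,\\[2ex]
|x|^{2a}e^{-2\kappa x/N}\,\mathbf 1_{\kappa x>0},& c=0.
\end{cases}
\end{equation}
As $N\to\infty$ they converge to a homogeneous measure $\nu_{c,\kappa}$. Its density is $|x|^{2a}e^{\pi(\kappa/c)\sgn x}$ if $c>0$, and $|x|^{2a}\mathbf 1_{\kappa x>0}$ if $c=0$.

For $c>0$, the $N$-particle ensemble with weight \eqref{eq:model}, written in the variable $N/(cx)$, is the Hua--Pickrell ensemble with parameter $s=a+i\kappa/c$. For $c=0$ it is the Laguerre ensemble. The characteristic polynomials converge in law; see \cite{AN,LV,VVzeta}, or Proposition~\ref{prop:model} below. Denote the limit law on $\LP$ by $\M_{c,\kappa}$, and let $\M_{0,0}$ be the point mass at $F\equiv1$. For $r\ge0$, the dilation $F(z)\mapsto F(rz)/F(ri)$ takes $\M_{c,\kappa}$ to $\M_{rc,r\kappa}$.

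For $c>0$ the zeros form the Hua--Pickrell process. When $\beta=2$ and $c=1$, this is the process $\PP_{\Pi^{(s)}}$ of \cite{Buf}. When $s=0$ and $c=\pi$, it is the limit of the circular ensembles \cite{KS}, that is, $\mathrm{Sine}_\beta$ with unit intensity. For $c=0$ the zeros form the hard edge process of \cite{RR}.

Every homogeneous $\nu$ is proportional to $\nu_{c,\kappa}$ for the pairs $(c,\kappa)$ of exactly one ray. On this ray choose the pair $(c_\nu,\kappa_\nu)$ with $c_\nu=\pi$ if $\sigma_+\sigma_->0$, and with $|\kappa_\nu|=1$ otherwise. Put
\begin{equation*}
\M_\nu=\M_{c_\nu,\kappa_\nu},\qquad \Sigma_\nu(y)=\E_{\M_\nu}S_y,\qquad \Sigma_\nu(0)=0.
\end{equation*}

\subsection{Universality}

We say that $\mu$ has \emph{tangent} $\nu$ at $x_0$ if $x_0$ is in the support of $\mu$ and, vaguely,
\begin{equation*}
\frac{\mu(x_0+\varepsilon\,\cdot\,)}{\mu([x_0-\varepsilon,x_0+\varepsilon])}\longrightarrow\frac{\nu}{\nu([-1,1])}
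\qquad\text{as }\varepsilon\downarrow0.
\end{equation*}

\begin{theorem}\label{thm:main}
Let $\beta>0$. Let $\mu$ be a finite measure on $\R$ with compact infinite support, let $x_0\in\R$, and let $\nu$ be homogeneous. The following are equivalent.
\begin{enumerate}
\item[(i)] The measure $\mu$ has tangent $\nu$ at $x_0$.
\item[(ii)] There are numbers $\tau_N>0$ such that, under $\PP_N^\mu$, the characteristic polynomial of the configuration $\{\tau_N(x_j-x_0)\}$ converges in law to $\M_\nu$.
\end{enumerate}
If (i) holds, then for large $N$ one can define $\tau_N$ by the equation
\begin{equation}\label{eq:scale}
\E\sum_{j=1}^N\frac{1}{1+\tau_N^2(x_j-x_0)^2}=\Sigma_\nu(1).
\end{equation}
\end{theorem}

\begin{corollary}
Let $\mu$ be as in Theorem~\ref{thm:main}. If the distribution function of $\mu$ has a finite positive derivative at $x_0$, then the configurations $\{\tau_N(x_j-x_0)\}$ converge in law to $\mathrm{Sine}_\beta$. This holds at Lebesgue almost every point where the absolutely continuous part of $\mu$ has positive density.
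\end{corollary}

Indeed, the tangent at such a point is the Lebesgue measure. An example with $x_0=0$ is the purely atomic measure with masses $j^{-2}$ at the points $\pm1/j$.

\begin{corollary}\label{cor:palm}
Assume (i), define $\tau_N$ by \eqref{eq:scale}, and fix $k\ge1$. Under the $k$-th Palm measure $\PP_{N-k}^{|x-x_0|^{k\beta}\mu}$, the characteristic polynomial of $\{\tau_N(x_j-x_0)\}$ converges in law to $\M_{|x|^{k\beta}\nu}$.
\end{corollary}

In the Hua--Pickrell case the limits have parameters $s+k\beta/2$. For $\beta=2$ they form the hierarchy of \cite{Buf}. For $s=0$, $k=1$ the limit is the reduced Palm measure of $\mathrm{Sine}_\beta$, by \cite{VVpalm}.

The implication (i)$\Rightarrow$(ii) is a special case of a statement in which the weight may vary.

\begin{theorem}\label{thm:array}
Let $\beta>0$, let $\nu$ be homogeneous, and let measures $\mu_n$ satisfy
\begin{equation}\label{eq:hyp}
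\mu_n\to\nu\ \text{vaguely},\qquad \sup_n\int(1+|x|)^{-K_0}d\mu_n<\infty\quad\text{for some }K_0>0.
\end{equation}
Let $N_n\ge1$ be any integers for which the ensembles $\PP_{N_n}^{\mu_n}$ are defined. If $\E\sum_j(1+x_j^2)^{-1}$ tends to a finite limit $\sigma$, then the characteristic polynomials converge in law to $\M_{rc_\nu,r\kappa_\nu}$, where $r\ge0$ is the unique solution of $\Sigma_\nu(r)=\sigma$.
\end{theorem}

As for $\beta=2$, the scale $\tau_N$ depends on the whole of $\mu$. In Section~\ref{sec:scale} we compute it for a class of weights on an interval.

\section{The proof of Theorems \ref{thm:main} and \ref{thm:array}}

\subsection{Palm measures of finite ensembles}

Our first proposition is a substitute, valid for all $\beta$, for the interlacing of zeros of orthogonal polynomials. For a finer result on the number of particles in one interval, see \cite{Indep}.

\begin{proposition}\label{prop:palm}
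Let $p\in\R\cup\{\infty\}$, and suppose that $\PP_N^\mu$ and its reduced Palm measure at $p$ are defined. Under these two measures, the expected numbers of particles in any interval differ by at most $2$, and so do the expectations of $S_y$. Moreover, under any ensemble $\PP_N^\mu$,
\begin{equation}\label{eq:var}
\Var S_y\le3\,\E S_y.
\end{equation}
\end{proposition}

\begin{proof}
Let first $p=\infty$, and order the particles. The kernel $(x'-x)_+^\beta$ is totally positive of order two. Hence the density of $\PP_{N-1}^\mu$ with respect to $\mu^{\otimes(N-1)}$ satisfies the FKG lattice condition, and decreasing functions of the ordered positions are nonnegatively correlated \cite{KR}.

Under $\PP_N^\mu$, given the largest particle $x_N$, the others have the law $\PP_{N-1}^\mu$ reweighted by the decreasing function $\prod_j(x_N-x_j)_+^\beta$. Therefore $\E_N\#_I\ge\E_{N-1}\#_I$ for every left half-line $I$. The same holds for right half-lines. Passing to complements, we get $0\le\E_N\#_I-\E_{N-1}\#_I\le1$ for all half-lines. The difference is thus at most $2$ in absolute value for an interval or its complement.

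If $p\in\R$ is not an atom of $\mu$, the map $x\mapsto1/(p-x)$ takes our two measures to ensembles of $N$ and $N-1$ particles with the same weight, namely the image of $|x-p|^{\beta(N-1)}\mu$. The previous case applies. If $p$ is an atom, then $\PP_N^\mu$ is a mixture of the ensemble with this atom removed and of the Palm ensemble with the particle $p$ added. The bound holds for each of the two components.

The function $f(x)=y^2/(y^2+x^2)$ is an average of indicators of intervals, which gives the claim for $S_y$. Finally, let $\rho_1$ be the first correlation measure and $\E^p$ the reduced Palm expectation. Then
\begin{equation*}
\E S_y^2=\int f(p)\bigl(f(p)+\E^pS_y\bigr)\,d\rho_1(p)\le(3+\E S_y)\,\E S_y.\qedhere
\end{equation*}
\end{proof}

\begin{proposition}\label{prop:swap}
For nonnegative Borel functions $f,g$ we have, under $\PP_N^\mu$,
\begin{equation*}
\E\sum_j\frac{f(x_j)}{|F'(x_j)|^\beta}\int g(x)\Bigl|\frac{F(x)}{x-x_j}\Bigr|^\beta d\mu(x)\le\int f\,d\mu\cdot\E\sum_jg(x_j).
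\end{equation*}
\end{proposition}

\begin{proof}
Let $P(x)=\prod_{k<N}(x-x_k)$. The term $j=N$ on the left is $f(x_N)|P(x_N)|^{-\beta}\int g|P|^\beta d\mu$. The factor $|P(x_N)|^{-\beta}$ cancels the dependence of the density on $x_N$, so integration in $x_N$ contributes at most $\int f\,d\mu$. The remaining integral equals $\E g(x_N)$.
\end{proof}

\subsection{Limits of characteristic polynomials}

For $F\in\LP$ the function $-m$ is real on $\R$ and has nonnegative imaginary part in the upper half-plane. Hence there is $\gamma\ge0$ such that
\begin{equation}\label{eq:rep}
m(z)-m(z')=-\gamma(z-z')+\sum_j\Bigl(\frac1{z-x_j}-\frac1{z'-x_j}\Bigr),
\end{equation}
and $S=\gamma+\sum_j|i-x_j|^{-2}\le|m(i)|$. For real $x$ we have $|i-x|\le2|z-x|(1+|z|)/|\im z|$. It follows that
\begin{equation}\label{eq:bounds}
|m(z)-m(i)|\le\frac{CS(1+|z|)^2}{|\im z|},\qquad
|m'(z)|\le\frac{|\im m(z)|}{|\im z|}\le\frac{CS(1+|z|)^2}{|\im z|^2},
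\end{equation}
and also that $\sum_j|z-x_j|^{-2}\le|\im m(z)|/|\im z|$.

Given $R>0$, let $x_1,\dots,x_\ell$ be the zeros of $F$ in $I=(-R,R)$, and write
\begin{equation*}
F(z)=H(z)\prod_{j\le\ell}\frac{z-x_j}{i-x_j}.
\end{equation*}
A law on $\LP$ is called \emph{$\nu$-Gibbs} if, for every $R$, the conditional law of these zeros given $(\ell,H)$ is the $\ell$-particle ensemble with weight $|H|^\beta\mathbf 1_I\nu$. This property for one $R$ implies it for all smaller $R$. It also implies that almost surely the zeros are simple and $F(0)\ne0$.

A law is called \emph{regular} if
\begin{equation*}
\E\sup_{y\ge1}|m(iy)|^2<\infty\qquad\text{and}\qquad \lim_{y\to+\infty}m(iy)=-ic\quad\text{almost surely},
\end{equation*}
where $c=c(F)\ge0$ may be random. In this case $\gamma=0$ in \eqref{eq:rep}, and $F$ is constant if it has no zeros.

\begin{proposition}\label{prop:tight}
Assume \eqref{eq:hyp} and $\sup_n\E S<\infty$. Then the laws of the characteristic polynomials are tight. Every limit law is regular, is $\nu$-Gibbs and satisfies \eqref{eq:var}. Along a convergent subsequence the expectations $\E S_y$ converge to that of the limit.
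\end{proposition}

\begin{proof}
Here $C$ denotes constants depending only on $\beta,\nu,K_0$. By \eqref{eq:var} the variables $S_y$ are bounded in $L_2$ for each $y$, which gives both assertions about $S_y$.

Write $m(i)=A-iS$ and $u_j=(z-i)/(i-x_j)$. Then
\begin{equation*}
F(z)=e^{A(z-i)}G(z),\qquad G(z)=e^{-iS(z-i)}\prod_j(1+u_j)e^{-u_j}.
\end{equation*}
Since $|(1+u)e^{-u}|\le e^{|u|^2/2}$, we have
\begin{equation}\label{eq:G}
|G(z)|\le\exp\bigl(S|z-i|+S|z-i|^2/2\bigr).
\end{equation}
The integral of $\log|(1+u_j)e^{-u_j}|$ over $[-1,1]$ with respect to $\nu$ is at least $-C/(1+x_j^2)$. For $|x_j|\ge3$ this follows from $|u_j|\le1/2$, and for $|x_j|<3$ from the local boundedness of the logarithmic potential of $\mathbf 1_{[-1,1]}\nu$. Jensen's inequality gives $\int_{[-1,1]}|G|^\beta d\nu\ge e^{-C(1+S)}$.

For bounded $S$, the functions $|G|^\beta$ are uniformly bounded and equicontinuous on $[-1,1]$, by \eqref{eq:G}. Their integrals with respect to $\mu_n$ therefore converge uniformly. Consequently, with probability tending to one,
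\begin{equation}\label{eq:norm}
\int_{[-1,1]}|F|^\beta d\mu_n\ge e^{-\beta|A|-C(1+S)}.
\end{equation}
We work on this event.

Proposition~\ref{prop:swap} with $f=(1+|x|)^{-K_0}$ and $g=\mathbf 1_{[-1,1]}$ shows that
\begin{equation*}
\Xi=\int_{[-1,1]}|F|^\beta d\mu_n\cdot\sum_j\frac{(1+|x_j|)^{-K_0-\beta}}{|F'(x_j)|^\beta}
\end{equation*}
has bounded expectation. Fix an integer $K\ge3+K_0/\beta$. Each term of the last sum is bounded by the whole sum, so \eqref{eq:norm} gives
\begin{equation}\label{eq:residues}
\sum_j\frac1{|F'(x_j)|\,|x_j-i|^K}\le e^{|A|+C(1+S)}\,\Xi^{1/\beta}.
\end{equation}

Let $Q$ be a polynomial of degree less than $N_n$. Let $\|Q\|$ be the maximum of $|Q|$ over the zeros of $F$ and the disc $|z-i|\le1$. Only $Q=1$ is needed before Section~\ref{sec:scale}. Expanding in partial fractions, we get
\begin{equation*}
\frac{Q(z)}{F(z)}=\Pi(z)+(z-i)^K\sum_j\frac{Q(x_j)}{F'(x_j)(x_j-i)^K(z-x_j)},
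\end{equation*}
where $\Pi$ is the Taylor polynomial of $Q/F$ at $i$ of degree $K-1$. Since $|m^{(k)}(i)|\le k!\,S$ for $k\ge1$, the coefficients of $\Pi$ are at most $C\|Q\|e^{|A|+S}$. Together with \eqref{eq:residues}, this yields
\begin{equation*}
|Q(z)/F(z)|\le\|Q\|\,e^{|A|+C(1+S)}(1+\Xi^{1/\beta})\,|z+i|^K,\qquad \im z\ge\tfrac12.
\end{equation*}
Take $Q=1$. At one of the two points $z=i\pm2$ we have $|F(z)|\le e^{-2|A|+4S}$, by \eqref{eq:G}. Comparing the two estimates, we obtain a bound for $|A|$. Thus, with $Y=C(1+S+\log_+\Xi)$,
\begin{equation}\label{eq:krein}
|A|\le Y,\qquad |Q(z)/F(z)|\le\|Q\|\,e^{Y}|z+i|^K\quad\text{for }\im z\ge\tfrac12.
\end{equation}
The variables $Y$ are bounded in $L_2$. Tightness follows from \eqref{eq:G} and \eqref{eq:krein}.

Take a joint limit in law of the pairs $(F,Y)$. In the limit $\E Y^2<\infty$, and
\begin{equation*}
h(z)=\log|F(z)|+Y+K\log|z+i|
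\end{equation*}
is a nonnegative harmonic function in $\im z>1/2$, with $h(i)=Y+K\log2$. By the Herglotz theorem, $h=c(\im z-1/2)+h_0$, where $c\ge0$ and $h_0$ is the Poisson integral of a positive measure. We have $|\nabla h_0(iy)|\le h_0(iy)/(y-1/2)$, and the right side decreases to zero as $y\to\infty$. Since $m=(\partial_x-i\partial_y)\log|F|$, it follows that $m(iy)\to-ic$ and $\sup_{y\ge1}|m(iy)|\le C(1+Y)$. The limit is regular.

For all but countably many $R$, the limit almost surely has no zero at $\pm R$. The map $F\mapsto(\ell,H,\{x_j\}_{j\le\ell})$ is continuous at such $F$. Before the limit, the conditional law of the zeros in $I$ is the ensemble with weight $|H|^\beta\mathbf 1_I\mu_n$. If $H_n\to H$, these ensembles converge weakly to the one with weight $|H|^\beta\mathbf 1_I\nu$, whose normalizing constant is positive. Hence the limit is $\nu$-Gibbs.
\end{proof}

\subsection{The loop equation}

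Fix a regular $\nu$-Gibbs law. Let $\partial_j$ denote differentiation in the zero $x_j$, with $F(z)/(z-x_j)$ kept fixed up to a constant factor. Moving finitely many zeros does not change $c$.

Call a bounded Borel function $\Psi$ on $\LP$ \emph{admissible} if it is continuously differentiable in each zero on $\R\setminus\{0\}$ and, for all $j$,
\begin{equation*}
|x_j\partial_j\Psi|\le Y_\Psi/|i-x_j|,\qquad\text{where }\E Y_\Psi^2<\infty.
\end{equation*}
Put
\begin{gather*}
D_z\Psi=\sum_j\frac{x_j\partial_j\Psi}{z-x_j},\\
T(z)=\theta z\bigl(m(z)^2+c^2\bigr)+(\theta-1)zm'(z)+2a\,m(z).
\end{gather*}
For $|y|\ge1$ we have $|D_{iy}\Psi|\le Y_\Psi S$, and $D_{iy}\Psi\to0$ in $L_1$ as $|y|\to\infty$.

\begin{proposition}\label{prop:const}
For admissible $\Psi$, the expectation $\E[\Psi T(z)+D_z\Psi]$ does not depend on $z\in\C\setminus\R$.
\end{proposition}

\begin{proof}
We use the following observation twice. If $u$ is holomorphic near the disc $|z|\le r$ and $|u|\le B/|\im z|^2$ on its boundary, then $|(z^2-r^2)^2u(z)|\le4r^2B$ in the disc. Indeed, $|z^2-r^2|=2r|\im z|$ on the boundary.

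Take $r>0$, $R>2r$, and a smooth function $\chi$ with compact support in $I=(-R,R)$, equal to $1$ on $[-2r,2r]$. Put $v(x)=x\chi(x)/(z-x)$. Conditionally on $(\ell,H)$, integrate by parts in $x_1,\dots,x_\ell$ against the vector field $v$. There is no boundary term at $0$, because $1+2a>0$. We obtain
\begin{equation}\label{eq:ibp}
\E\Bigl[\Psi T_\chi(z)+\sum_jv(x_j)\partial_j\Psi\Bigr]=0,
\end{equation}
where, with sums over the zeros in $I$,
\begin{equation*}
T_\chi(z)=\sum_j\Bigl(v'(x_j)+\frac{2a\,v(x_j)}{x_j}+\beta v(x_j)\frac{H'(x_j)}{H(x_j)}\Bigr)+\theta\sum_{j\ne k}\frac{v(x_j)-v(x_k)}{x_j-x_k}.
\end{equation*}
With constants depending on $R$ and $\chi$, we have $\ell\le CS$, and $|H'/H|\le C|m(i)|$ on the support of $\chi$, by \eqref{eq:rep}. For $|z|\le r$ the expression in \eqref{eq:ibp} is therefore bounded by an integrable random variable times $|\im z|^{-2}$. This justifies taking the full expectation.

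At a zero $x_j\in(-2r,2r)$, both $T$ and $T_\chi$ have the principal part
\begin{equation*}
\frac{x_j}{(z-x_j)^2}+\frac{1+2a+\beta x_jm_j}{z-x_j},\qquad m_j=\lim_{z\to x_j}\Bigl(m(z)-\frac1{z-x_j}\Bigr).
\end{equation*}
So the difference between $\Psi T(z)+D_z\Psi$ and the expression in \eqref{eq:ibp} is holomorphic in $|z|<2r$. By \eqref{eq:bounds} and the observation, it has an integrable bound on each compact subset of $|z|<r$. Since $r$ is arbitrary, $\E[\Psi T(z)+D_z\Psi]$ extends to an entire function.

By \eqref{eq:bounds} this function is $O\bigl((1+|z|)^5|\im z|^{-2}\bigr)$, so the observation shows that it is a polynomial. By regularity it is $o(y)$ at $z=iy$ as $y\to\infty$. Hence it is constant.
\end{proof}

\begin{proposition}\label{prop:loop}
There is a real integrable function $\kappa$ on $\LP$, unchanged when finitely many zeros are moved, such that
\begin{equation}\label{eq:loop}
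\E\bigl[\Psi\,(T(z)+2\kappa)+D_z\Psi\bigr]=0
\end{equation}
for all admissible $\Psi$ and all $z\notin\R$. If $c=0$ almost surely, then $S_y/\sqrt y\to\sqrt{|\kappa|/\theta}$ in probability as $y\to\infty$.
\end{proposition}

\begin{proof}
Let $z_1,z_2$ be purely imaginary, of modulus at least $1$. Put $\Delta=T(z_1)-T(z_2)$ and $\Psi=\overline\Delta\,(1+\varepsilon|\Delta|^2)^{-1/2}$. We have
\begin{equation*}
\partial_jT(z)=\frac{2\theta zm(z)+2a}{(z-x_j)^2}-\frac{2(\theta-1)z}{(z-x_j)^3},\qquad |\partial_j\Psi|\le|\partial_j\Delta|.
\end{equation*}
Thus $\Psi$ is admissible, and $\sum_j|\partial_jT(z_k)|\le C(|m(z_k)|^2+|m(z_k)|)$. Proposition~\ref{prop:const} gives $\E[\Psi\Delta]=\E[D_{z_2}\Psi-D_{z_1}\Psi]$. We use $|x/(z_k-x)|\le1$ and let $\varepsilon\to0$, obtaining
\begin{equation}\label{eq:L2}
\E|T(z_1)-T(z_2)|^2\le C\sum_{k=1,2}\E\bigl(|m(z_k)|^2+|m(z_k)|\bigr).
\end{equation}

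In particular, $\re T(iy)-\re T(i)$ is bounded in $L_2$ for $y\ge1$. By weak compactness and Mazur's lemma, some sequence of finite convex combinations of the variables $\re T(iy)$, with all $y$ tending to infinity, converges in $L_1$ and almost surely. Call the limit $-2\kappa$, and set $\kappa=0$ where this limit or $\lim m(iy)$ does not exist.

Moving finitely many zeros changes $m(iy)$ by $O(y^{-2})$ and $T(iy)$ by $O(y^{-1})$, so it does not change $\kappa$. For any admissible $\Psi$, the constant in Proposition~\ref{prop:const} equals $\lim\E[\Psi\re T(iy)]=-2\E[\Psi\kappa]$, because $T(-iy)=\overline{T(iy)}$. This proves \eqref{eq:loop}.

If $c=0$, the right side of \eqref{eq:L2} tends to zero as $|z_1|,|z_2|\to\infty$. Hence $T(iy)\to-2\kappa$ in probability. Also $m(iy)\to0$, and $ym'(iy)\to0$ by \eqref{eq:bounds}. Therefore $y\,m(iy)^2\to2i\kappa/\theta$, which gives the last assertion.
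\end{proof}

\subsection{A differential equation}

For real $t_1,\dots,t_L$ put
\begin{equation}\label{eq:Psi}
\Psi_t=\prod_{k=1}^L\Bigl(\frac{F(it_k)}{F(0)}\Bigr)^{-\theta},\qquad \Phi_L(t)=\E\Psi_t,
\end{equation}
where each factor is continuous in $t_k$ and equals $1$ at $t_k=0$. Since the zeros are real, $|\Psi_t|\le1$. Suppose that $F(0)\ne0$ almost surely and $\E|m(i)|^2<\infty$. Then $\Phi_L$ is symmetric and continuous on $\R^L$, and by \eqref{eq:bounds} it is of class $C^2$ on $(\R\setminus\{0\})^L$. Define
\begin{equation*}
\mathcal A=\sum_k\Bigl(t_k^2\frac{\partial^2}{\partial t_k^2}-2a\,t_k\frac{\partial}{\partial t_k}\Bigr)+\theta\sum_{k\ne l}\frac{t_kt_l}{t_k-t_l}\Bigl(\frac{\partial}{\partial t_k}-\frac{\partial}{\partial t_l}\Bigr).
\end{equation*}
On symmetric $C^2$ functions, the term with indices $k,l$ extends continuously to $t_k=t_l$. There it equals $\frac\theta2t_k^2(\partial/\partial t_k-\partial/\partial t_l)^2$.

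For constants $c\ge0$ and $\kappa\in\R$, we say that a law with the two properties above \emph{solves the system $(c,\kappa)$} if, for all $L$,
\begin{equation}\label{eq:pde}
\mathcal A\Phi_L=\sum_k\bigl(\theta^2c^2t_k^2-2i\theta\kappa t_k\bigr)\,\Phi_L\qquad\text{on }(\R\setminus\{0\})^L.
\end{equation}

The loop equation leads to this system. With $z_k=it_k\ne0$ we have $x_j\partial_j\Psi_t=\theta\Psi_t\sum_kz_k/(z_k-x_j)$, so $\Psi_t$ is admissible. By \eqref{eq:rep} with $\gamma=0$,
\begin{equation*}
D_z\Psi_t=-\theta\Psi_t\sum_lz_l\,\frac{m(z)-m(z_l)}{z-z_l}.
\end{equation*}
The first and second derivatives of $\Psi_t$ in $z_k$ are $-\theta m(z_k)\Psi_t$ and $(\theta^2m(z_k)^2-\theta m'(z_k))\Psi_t$. Substitution gives
\begin{equation}\label{eq:subst}
\sum_k\theta z_k\bigl(\Psi_tT(z_k)+D_{z_k}\Psi_t\bigr)=\mathcal A\Psi_t-\theta^2c^2\sum_kt_k^2\,\Psi_t.
\end{equation}

\begin{proposition}\label{prop:unique}
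At most one law solves the system $(c,\kappa)$.
\end{proposition}

\begin{proof}
Let $\Phi_L,\widetilde\Phi_L$ come from two solutions. We show by induction on $L$ that $u=|\Phi_L-\widetilde\Phi_L|^2$ vanishes, starting from $\Phi_0=\widetilde\Phi_0=1$. The function $u$ is bounded and continuous, and by the induction hypothesis it vanishes on the coordinate hyperplanes. The coefficient on the right of \eqref{eq:pde} has nonnegative real part, so $\mathcal Au\ge0$ off these hyperplanes.

Take $0<\alpha<\min(1,1+2a)$ and $W=\sum_k|t_k|^\alpha$. The first sum in $\mathcal AW$ equals $\alpha(\alpha-1-2a)W<0$. A term of the second sum is negative when $t_kt_l>0$, by concavity. It is also negative when $t_kt_l<0$, since the difference quotient of the derivative of $|t|^\alpha$ is then positive. Hence $\mathcal A(u-\varepsilon W)>0$ for $\varepsilon>0$.

If $u-\varepsilon W$ took a positive value, it would attain its maximum off the coordinate hyperplanes. At that point its gradient vanishes and its Hessian is nonpositive, so $\mathcal A(u-\varepsilon W)\le0$, a contradiction. Thus $u\le\varepsilon W$ for all $\varepsilon$, and $u=0$.

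The variables $\xi_t=(F(it)/F(0))^{-\theta}$ are bounded, and $\overline{\xi_t}=\xi_{-t}$. The functions $\Phi_L$ give all their mixed moments, and so determine the law of the continuous process $\xi$. This process determines $F$.
\end{proof}

\begin{proposition}\label{prop:model}
The characteristic polynomials of the $N$-particle ensembles with weights \eqref{eq:model} converge in law. The limit $\M_{c,\kappa}$ is regular, is $\nu_{c,\kappa}$-Gibbs, and solves the system $(c,\kappa)$.
\end{proposition}

\begin{proof}
In the variables $u_j=1/x_j$ the ensemble has a weight $\omega$ such that
\begin{equation*}
\bigl((u^2+c^2/N^2)\,\omega\bigr)'=2\bigl(\kappa/N-(a+\theta(N-1))u\bigr)\,\omega.
\end{equation*}
Let $z\ne0$ be purely imaginary and put $g(u)=(1-zu)^{-1}$. We integrate by parts against the vector field $(u^2+c^2/N^2)g(u)$, with the test function $\Psi_t$. The boundary terms vanish, since $1+2a>0$. We use the identities $g'=zg^2$, $\sum_ju_jg(u_j)=-m(z)$, $\sum_ju_j^2g(u_j)^2=-m'(z)$ and
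\begin{gather*}
\frac{g(u)-g(v)}{u-v}=zg(u)g(v),\\
\frac{u^2g(u)-v^2g(v)}{u-v}=ug(u)+vg(v)+z\,ug(u)\,vg(v).
\end{gather*}
With $m=m(z)$ and $q=N^{-1}\sum_jg(u_j)=1-zm/N$, the result is
\begin{multline}\label{eq:finite}
\E\Bigl[\Psi_t\bigl(\theta z(m^2+c^2q^2)+(\theta-1)zm'+2am+2\kappa q\bigr)+D_z\Psi_t\Bigr]\\
=-\frac{c^2}{N^2}\,\E\sum_j\Bigl((1-\theta)zg(u_j)^2\Psi_t+g(u_j)\frac{\partial\Psi_t}{\partial u_j}\Bigr).
\end{multline}
Here $|g|\le1$, $|q|\le1$ and $|\partial\Psi_t/\partial u_j|\le\theta\sum_k|t_k|$, so the right side is $O(1/N)$.

Consider the ensembles with parameters $(r_Nc,r_N\kappa)$, where $0<r_N\le1$. Suppose that, along a subsequence, $r_N\to r$ and $\E S$ is bounded. The weights satisfy \eqref{eq:hyp} with $\nu=\nu_{c,\kappa}$, so Proposition~\ref{prop:tight} applies. Along a convergent subsequence, $q\to1$ in probability and the functions \eqref{eq:Psi} converge boundedly. By \eqref{eq:finite} and \eqref{eq:subst}, the limit satisfies \eqref{eq:pde} with parameters $(rc,r\kappa)$ in the sense of distributions, off the diagonals. Since $\Phi_L$ is of class $C^2$, the limit solves the system $(rc,r\kappa)$.

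Replacing $(c,\kappa)$ by $(rc,r\kappa)$ divides all particles by $r$. Let $r_N$ be the largest $r\le1$ for which $\E S\le1$. If $r_N\to0$ along a subsequence, we obtain a solution of the system $(0,0)$ with $\E S=1$. This contradicts Proposition~\ref{prop:unique}, because $\M_{0,0}$ is a solution. So $\inf r_N>0$, and for the original ensembles $\E S\le r_N^{-2}$ is bounded. We can now apply the previous paragraph with $r_N=1$, and Proposition~\ref{prop:unique} completes the proof.
\end{proof}

\subsection{Conclusion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:array}]
Consider any limit law. By Proposition~\ref{prop:tight} it is regular and $\nu$-Gibbs. Let $c,\kappa$ be the random variables attached to it above.

Apply \eqref{eq:loop} to $\Psi_t$ multiplied by a bounded Borel function of $(c,\kappa)$, and use \eqref{eq:subst}. We find that almost every conditional law given $(c,\kappa)$ satisfies \eqref{eq:pde} for a countable dense set of $t$, and hence for all $t$ by continuity. By Propositions~\ref{prop:unique} and~\ref{prop:model}, this conditional law is $\M_{c,\kappa}$.

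For every $R$ the pair $(c,\kappa)$ is a function of $(\ell,H)$. Thus almost every conditional law is again $\nu$-Gibbs. If $(c,\kappa)\ne(0,0)$, it is also $\nu_{c,\kappa}$-Gibbs. It then has zeros with positive probability, because $F\equiv1$ does not solve \eqref{eq:pde}. Comparing the two descriptions of the conditional law of the zeros in $I$, we see that $\nu$ is proportional to $\nu_{c,\kappa}$. Therefore $(c,\kappa)=r(c_\nu,\kappa_\nu)$ with a random $r\ge0$.

By regularity and Proposition~\ref{prop:loop}, as $y\to\infty$ we have, in probability,
\begin{equation}\label{eq:growth}
S_y/y\to\pi r\quad\text{if }c_\nu>0,\qquad S_y/\sqrt y\to\sqrt{r/\theta}\quad\text{if }c_\nu=0.
\end{equation}
The function $\E S_y$ is nondecreasing. If it is bounded, then $r=0$. Otherwise \eqref{eq:var} gives $S_y/\E S_y\to1$ in probability. In both cases $r$ is not random.

Finally, $\Sigma_\nu(r)=\E S=\sigma$. The function $\Sigma_\nu(y)=\E_{\M_\nu}\sum_jy^2/(y^2+x_j^2)$ is strictly increasing, so all limit laws coincide.
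\end{proof}

This argument applies in particular to the ensembles \eqref{eq:model} that converge to $\M_\nu$, and gives $r=1$ for them. Thus $c(F)=c_\nu$ almost surely under $\M_\nu$, and \eqref{eq:growth} and \eqref{eq:var} give
\begin{equation}\label{eq:Sigma}
\Sigma_\nu(y)\sim\pi y\quad\text{if }c_\nu>0,\qquad \Sigma_\nu(y)\sim\sqrt{y/\theta}\quad\text{if }c_\nu=0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $x_0=0$ and put $e_N(\tau)=\E\sum_j(1+\tau^2x_j^2)^{-1}$, the expectation being under $\PP_N^\mu$. Since the support is compact, $e_N(\tau_N)$ can be bounded only if $\tau_N\to\infty$.

Assume (i). Then $0$ is not an atom, so $e_N$ decreases continuously from $N$ to $0$. Thus \eqref{eq:scale} defines $\tau_N$ for large $N$, and $\tau_N\to\infty$. There is a constant $C$ such that $\mu([-2\varepsilon,2\varepsilon])\le C\mu([-\varepsilon,\varepsilon])$ for all $\varepsilon>0$. For small $\varepsilon$ this follows from (i), and for the others from the finiteness of $\mu$. So suitable multiples $\mu_N$ of the measures $\mu(\cdot/\tau_N)$ satisfy \eqref{eq:hyp}. Theorem~\ref{thm:array} gives (ii).

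Assume (ii). The variables $S_y$ of the rescaled configurations converge in law. By \eqref{eq:var} their expectations are bounded, and then they are bounded in $L_2$. Thus $e_N(\tau_N/y)\to\Sigma_\nu(y)$ for every $y$, and $\tau_N\to\infty$.

Proposition~\ref{prop:palm} with $p=\infty$ gives $e_{N+1}\le e_N+2$. If $\tau_{N+1}/\tau_N$ were unbounded, then for every $y$ we would have $e_{N+1}(\tau_{N+1}/y)\le e_N(\tau_N)+2$ for infinitely many $N$. This would give $\Sigma_\nu(y)\le\Sigma_\nu(1)+2$, contrary to \eqref{eq:Sigma}. So the ratios $\tau_{N+1}/\tau_N$ are bounded.

By the Gibbs property, the zeros under $\M_\nu$ have distinct absolute values almost surely. Choose $R$ such that $I=(-R,R)$ contains exactly one zero with positive probability. Let $\lambda_N$ be the restriction of $\mu(\cdot/\tau_N)$ to $I$, normalized to mass one, and let $\lambda$ be a limit point on $[-R,R]$.

On the event $\ell=1$, the conditional law of the zero before the limit is proportional to $|H|^\beta\lambda_N$. In the limit $H$ has no zeros on $[-R,R]$, so this law becomes proportional to $|H|^\beta\lambda$. It is also proportional to $|H|^\beta\mathbf 1_I\nu$. Hence $\lambda_N\to\mathbf 1_I\nu/\nu(I)$.

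Given $B>1$ and a small $\varepsilon$, let $N$ be the largest index with $B\varepsilon\tau_N\le R$. As $\varepsilon\to0$ we have $N\to\infty$, and $\varepsilon\tau_N$ stays bounded away from zero. Since $\nu$ is homogeneous and has no atoms, the convergence required in (i) follows on $(-B,B)$. As $B$ is arbitrary, (i) holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:palm}]
The measures $|x|^{k\beta}\mu_N$ satisfy \eqref{eq:hyp} with limit $\nu'=|x|^{k\beta}\nu$. By Proposition~\ref{prop:palm}, passing to the $k$-th Palm measure changes $\E S_y$ by at most $2k$. By Theorem~\ref{thm:array}, every subsequence has a further subsequence converging to a dilation of $\M_{\nu'}$ by some $r\ge0$, and $|\Sigma_{\nu'}(ry)-\Sigma_\nu(y)|\le2k$ for all $y$. By \eqref{eq:Sigma}, $r=1$.
\end{proof}

\section{Concluding remarks: the scale for weights of the Szeg\H o class}\label{sec:scale}

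Under a global assumption the scale $\tau_N$ is given by the equilibrium density. For $\beta=2$, statements of this type go back to M\'at\'e, Nevai and Totik \cite{MNT}.

\begin{proposition}
Let $\beta>0$, $\re s>-1/2$, $x_0\in(-1,1)$, and $w_s(x)=|x|^{2\re s}e^{\pi\im s\cdot\sgn x}$. Let $d\mu=h(t)w_s(t-x_0)\,dt$ be a finite measure on $[-1,1]$. Assume that $h$ is continuous and positive at $x_0$, and that $\int_{-1}^1|\log h(t)|(1-t^2)^{-1/2}dt<\infty$. Then assertion (ii) of Theorem~\ref{thm:main} holds for $\nu=w_s\,dx$ with
\begin{equation*}
\tau_N=\frac{N}{\pi\sqrt{1-x_0^2}}.
\end{equation*}
\end{proposition}

\begin{proof}
Define $\tau_N$ by \eqref{eq:scale}, and put $\gamma_N=N/(\tau_N\sqrt{1-x_0^2})$. It suffices to prove that $\gamma_N\to\pi$. Write $t(z)=x_0+z/\tau_N$, so that the rescaled weight $\mu_N$ has density $\mu_N'(x)=w_s(x)h(t(x))/h(x_0)$. The rescaled characteristic polynomials $F_N$ converge in law to a function $F$ with $\log|F(iy)|\sim\pi y$. Let $\mathcal G$ be the Green function of $\C\setminus[-1,1]$ with pole at infinity. Uniformly on compact sets,
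\begin{equation*}
N\mathcal G(t(z))=\gamma_N|\im z|\,(1+o(1)).
\end{equation*}

Let $Q(z)$ be the Chebyshev polynomial of degree $N-1$ evaluated at $t(z)$. Its modulus lies between the hyperbolic sine and the hyperbolic cosine of $(N-1)\mathcal G(t(z))$. Hence $\|Q\|\le e^{3\gamma_N}$ for large $N$. For fixed $y>3$, estimate \eqref{eq:krein} gives, with probability tending to one,
\begin{equation*}
\sinh\bigl(\gamma_Ny(1+o(1))\bigr)\le e^{3\gamma_N+Y}(y+1)^K|F_N(iy)|.
\end{equation*}
Thus $\gamma_N$ is bounded. Letting first $N$ and then $y$ tend to infinity, we get $\limsup\gamma_N\le\pi$.

For the opposite bound, apply Proposition~\ref{prop:swap} with $f=\mathbf 1_{[-R,R]}$ and $g=(1+x^2)^{-1}$. For large $R$ there is a zero in $[-R,R]$ with probability close to one, and $\max_{[-R,R]}|F_N'|$ is tight. It follows that
\begin{equation*}
J_N=\int|F_N|^\beta(1+|x|)^{-2-\beta}d\mu_N
\end{equation*}
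is tight.

Fix $y\ge2$. Let $\omega_N$ be the harmonic measure of the complement of the rescaled interval, seen from $iy$. The harmonic measure of $\C\setminus[-1,1]$ seen from $z$ has density $\pi^{-1}(1-t^2)^{-1/2}\re\bigl(\sqrt{z^2-1}/(z-t)\bigr)$. So for large $N$ the density of $\omega_N$ satisfies
\begin{equation*}
\omega_N'(x)\le\frac{Cy}{(x^2+y^2)\sqrt{1-t(x)^2}}.
\end{equation*}
We have $\log|F_N(iy)|=N\mathcal G(t(iy))+\int\log|F_N|\,d\omega_N$. By Jensen's inequality,
\begin{equation*}
\beta\int\log|F_N|\,d\omega_N\le\log J_N+\int\log_+\frac{(1+|x|)^{2+\beta}\,\omega_N'(x)}{\mu_N'(x)}\,d\omega_N(x).
\end{equation*}
Choose $\delta<1-|x_0|$ so that $h$ is bounded away from zero on $[x_0-\delta,x_0+\delta]$. The region $|x|\le\delta\tau_N$ contributes at most $C\log y$ to the last integral. By the integrability of $\log h$, the rest contributes $O(y\tau_N^{-1}\log\tau_N)$, which tends to zero.

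Pass to a joint limit $(F,J)$ along a subsequence on which $\gamma_N\to\gamma_\infty$. Almost surely,
\begin{equation*}
\log|F(iy)|\le\gamma_\infty y+\beta^{-1}\log J+C\log y\qquad\text{for all }y\ge2.
\end{equation*}
Hence $\gamma_\infty\ge\pi$, and the proposition is proved.
\end{proof}

\end{document}
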